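# Resolvent Splitting for Linearly Coupled Maximal Monotone Operators: A Trichotomy and a Sharp Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

Splitting methods solve problems in which maximal monotone operators, known through their resolvents, are tied together by linear equations. We determine what such methods can achieve for every coupling given by a fixed real matrix acting on Hilbert space valued variables. The operators are arbitrary and a solution is assumed to exist, but the coupled problem need not be monotone. There are exactly three cases. In the first, a splitting method converges strongly to a solution. In the second, residuals can be made small at a dimension-free polynomial rate, yet no deterministic method converges in all Hilbert spaces. In the third, a fixed positive accuracy requires exponentially many resolvent evaluations in the dimension, even with randomization. The exact accuracy at which the cost becomes exponential is given by a semidefinite program, and every coarser accuracy is reached by computing one resolvent of a sum. The trichotomy is the same for subdifferentials. As an application, an irreducibly coupled system of inclusions avoids the third case only if it becomes monotone after positive reweighting.

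## 1. Introduction

Constrained total variation denoising is an instance of the inclusion

$$u\in x+Sx+B^*TBx, \tag{1}$$

where $S$ and $T$ are maximal monotone and $B$ is linear. Chen and Tang [1] gave a strongly convergent iteration for (1) that uses $S$ and $T$ only through their resolvents. With $A_1=S-u$ and $A_2=T$, problem (1) consists of two nonlinear relations $y_i\in A_ix_i$ and the linear coupling

$$x_2=Bx_1,\qquad x_1+y_1+B^*y_2=0. \tag{2}$$

Other couplings arise when $B^*$ is replaced by an approximate adjoint, or when operators are composed or subtracted. Monotonicity is then lost, and the usual proofs fail. We ask for which couplings some other method could succeed.

Let $E=\prod_{i=1}^m(\mathbb R^{n_i}\times\mathbb R^{n_i})$, let $n=\sum_i n_i$, and let $V$ be a subspace of $E$, called the *coupling*. For a real Hilbert space $H$, let $V(H)=V\otimes H$ be the set of $H$-valued tuples $z=(x_i,y_i)_{i\le m}$ that satisfy the equations of $V$. Given maximal monotone operators $A_i$ on $H^{n_i}$, consider the problem

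$$\text{find } z\in V(H)\quad\text{such that}\quad y_i\in A_ix_i\quad(1\le i\le m). \tag{3}$$

Constant terms are absorbed by translating the graphs. The coupling is fixed and known, while $H$ and the operators vary.

The answer depends on the quadratic forms $q_i(z)=\langle x_i,y_i\rangle$. Suppose that (3) has a solution of norm at most one. We show that the infimum of the residuals $\operatorname{dist}(z,V(H))$ that can be guaranteed, at points $z$ of the graphs and at subexponential cost, is

$$\max\ 2\sum_{i=1}^m\sqrt{-q_i(z)\,q_i(\zeta)}. \tag{4}$$

Here $z$ and $\zeta$ range over the unit balls of $V(\ell^2)$ and $V^\perp(\ell^2)$, subject to $q_i(z)\ge0\ge q_i(\zeta)$ for all $i$. We also characterize the couplings that admit a convergent method.

*1.1. Existing Work.* The iteration of [1] builds on work of Moudafi [3] and of Combettes, Dũng, and Vũ [4]. Methods for monotone couplings are surveyed in [2, 5]. Beyond that setting, sufficient conditions for particular algorithms are known for semimonotone operators [6, 7], for compositions [8], and for mismatched adjoints [9]. Ryu [10] and Morin, Banert, and Giselsson [11] proved impossibility results for sums, under restrictions on memory and on the number of evaluations per step. Hirsch, Papadimitriou, and Vavasis [12] proved exponential lower bounds for general fixed-point problems. To our knowledge, no necessary and sufficient condition covering all couplings and all resolvent algorithms has been given.

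Several of our tools come from elsewhere. Gram matrices are used as in performance estimation [13]. Two matrix inequalities linked by a convex condition on the scalings, and a design containing a second copy of the unknown operator, appear in gain-scheduled control [14, 15]. Hiding a solution in an unexplored direction is a technique from oracle complexity [16]. In form, Theorem 10 resembles Raghavendra's conditional theorem that one semidefinite program governs the approximability of constraint satisfaction problems [17].

Section 2 contains the definitions and elementary lemmas. Section 3 proves the threshold (4), for a general error measure. Section 4 proves the trichotomy, Section 5 gives applications, and Section 6 concludes.

## 2. Preliminaries

Real matrices act on tuples of vectors of $H$ in the natural way, and quadratic forms extend to such tuples by replacing products with inner products. Two facts will be used repeatedly.

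- An inequality between quadratic forms on a subspace $U\subset\mathbb R^k$ persists on $U(H)$. This follows by expansion in an orthonormal basis.
- The joint range of finitely many quadratic forms on the unit ball, or unit sphere, of $U(\ell^2)$ is compact and convex. Indeed, it is a linear image of a compact convex set of Gram matrices.

We write $q_\lambda=\sum_i\lambda_iq_i$, and $P_U$ for the orthogonal projection onto $U$. If all $\lambda_i>0$, then the matrix of $q_\lambda$ has $n$ positive and $n$ negative eigenvalues, and its inverse is the matrix of $4q_{1/\lambda}$.

As usual, $J_A=(I+A)^{-1}$, and $\Gamma_0$ denotes the proper lower semicontinuous convex functions. Every monotone relation has a maximal monotone extension. If $A$ is maximal monotone and $Q$ is everywhere defined, continuous, and strongly monotone, then exactly one point $(x,y)\in\operatorname{gra}A$ satisfies $y=-Qx$ (see [2]).

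**Definition 1 (algorithms).** A *query* consists of an index $i$ and a continuous strongly monotone map $Q$ on $H^{n_i}$. Its *answer* is the point $(x,y)\in\operatorname{gra}A_i$ with $y=-Qx$. The choice $Qx=(x-v)/\gamma$ evaluates $J_{\gamma A_i}v$.

An *algorithm* selects each query by an arbitrary rule from the previous answers. Each of its outputs $z$ consists of one answer from each operator.

A *linear splitting method* evaluates only resolvents $J_{\gamma A_i}v$, where the coordinates of $v$ are linear combinations of coordinates of previous answers. Its indices, step sizes, and coefficients are fixed independently of $H$ and of the operators.

The restriction on outputs is harmless, since any point of a graph is the answer to one further resolvent query. Our upper bounds use linear splitting methods, while our lower bounds allow general queries.

**Definition 2 (threshold).** Let $L:E\to\mathbb R^r$ be linear. Put

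$$\mathcal P=\{z\in V(\ell^2):\|z\|\le1,\ q_i(z)\ge0\ \forall i\},$$

$$\mathcal D_L=\{\zeta=L^\top\eta:\eta\in(\ell^2)^r,\ \|\eta\|\le1,\ q_i(\zeta)\le0\ \forall i\},$$

and define $\tau=\tau(V,L)\ge0$ by

$$\tau^2=\max_{z\in\mathcal P,\ \zeta\in\mathcal D_L}\ \|Lz\|^2+4\Big(\sum_i\sqrt{-q_i(z)q_i(\zeta)}\Big)^2. \tag{5}$$

The error of an output $z$ relative to a solution $z^*$ will be $\|L(z-z^*)\|$. For $L=P_{V^\perp}$ this is the residual, and $\tau$ is the number (4).

**Definition 3 (types).** Let $I_+$ be the set of $i$ such that $q_i(z)>0$ for some $z\in\mathcal P$. Let $I_-$ be the set of $i$ such that $q_i(\zeta)<0$ for some $\zeta\in\mathcal D_{P_{V^\perp}}$. Call $F\subset\{1,\dots,m\}$ *free* if there are weights $\kappa_i>0$ such that

$$\sum_{i\in F}\kappa_iq_i(\zeta)>0\quad\text{whenever }\zeta\in V^\perp\text{ and }(\zeta_i)_{i\in F}\ne0. \tag{6}$$

The coupling has *type I* if $I_+$ is contained in a free set, *type III* if $I_+\cap I_-\ne\emptyset$, and *type II* otherwise.

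By (6), a free set is disjoint from $I_-$, so the types are mutually exclusive. The empty set is free. In particular, if $q_\lambda\le0$ on $V$ for some positive weights, as for (2), then $I_+=\emptyset$ and the type is I.

**Lemma 4** (see [18]). *If $\mathcal Z$ is a nonempty compact convex set of affine functions on $\mathbb R^k$ and $\mathcal C\subset\mathbb R^k$ is nonempty and convex, then $\inf_{\mathcal C}\max_{\mathcal Z}=\max_{\mathcal Z}\inf_{\mathcal C}$.*

**Lemma 5.** *(i) In finite dimensions, a subspace on which a quadratic form is negative definite extends to such a subspace whose dimension is the number of negative eigenvalues.*

*(ii) Let all $\lambda_i>0$, and let $\Lambda$ be the corresponding block diagonal matrix. If $q_\lambda$ is negative definite on an $n$-dimensional subspace $W\subset E$, then $W=\{(x,y):\Lambda y=-Mx\}$ for a matrix $M$ with $\langle x,Mx\rangle>0$ for $x\ne0$.*

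*Proof.* For (i), diagonalize the form on the complement of the subspace that is orthogonal with respect to the form. For (ii), the map $(x,y)\mapsto x$ is injective on $W$, hence bijective, and $q_\lambda=-\langle x,Mx\rangle$ on $W$. ∎

The next lemma concerns the iteration of [1, Corollary 17], with unit parameters, when one operator is a matrix.

**Lemma 6.** *Let $S$ be a monotone $k\times k$ matrix, let $T$ be maximal monotone on $H^k$, and let $u\in H^k$. Put $x=J_{S+T}u$ and $v=u-x-Sx$. Starting from $v_0=0$, define*

$$p_j=v_j+J_S(u-v_j),\qquad x_j=J_Tp_j,\qquad v_{j+1}=p_j-x_j. \tag{7}$$

*Then $v_{j+1}\in Tx_j$, and*

$$\|x_j-x\|^2+\|v_{j+1}-v\|^2\le\big(1-\|I+S\|^{-2}\big)^{j+1}\|v\|^2. \tag{8}$$

*Proof.* Put $p=v+x$, so that $x=J_Tp$ and $p_j-p=(I-J_S)(v_j-v)$. Firm nonexpansiveness of $J_T$ and $J_S$ bounds the left side of (8) by

$$\|p_j-p\|^2\le\|v_j-v\|^2-\|J_S(v_j-v)\|^2.$$

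Now use $\|J_Se\|\ge\|e\|/\|I+S\|$ and induction. ∎

## 3. The Accuracy Threshold for Problem (3)

We begin with a dual description of $\tau$.

**Lemma 7.** *A number $\varepsilon>0$ exceeds $\tau$ if and only if there are $\lambda_i,\kappa_i>0$ with $\lambda_i\kappa_i>1$ such that*

$$\|Lz\|^2+q_\lambda(z)<\varepsilon^2\|z\|^2\quad(0\ne z\in V), \tag{9}$$

$$\|\eta\|^2+4q_\kappa(L^\top\eta)>0\quad(0\ne\eta\in\mathbb R^r). \tag{10}$$

*Thus $\tau^2$ is the value of a semidefinite program.*

*Proof.* Suppose that such weights exist, and let $z\in\mathcal P$ and $\zeta\in\mathcal D_L$. By the Cauchy–Schwarz inequality, the second term in (5) is at most $q_{1/\kappa}(z)\cdot(-4q_\kappa(\zeta))\le q_\lambda(z)$. Hence $\tau<\varepsilon$.

Conversely, let $\varepsilon>\tau$ and suppose that no such weights exist. Consider the compact convex sets

$$\mathcal S=\{(\|Lz\|^2,q_1(z),\dots,q_m(z)):z\in V(\ell^2),\ \|z\|\le1\},$$

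$$\mathcal T=\{(-4q_i(L^\top\eta))_{i\le m}:\eta\in(\ell^2)^r,\ \|\eta\|\le1\}.$$

At each point of the convex set $\mathcal C=\{(\lambda,\kappa)>0:\lambda_i\kappa_i>1\ \forall i\}$, one of the affine functions $s_0+\lambda\cdot s-\varepsilon^2$ with $(s_0,s)\in\mathcal S$, or $\kappa\cdot t-1$ with $t\in\mathcal T$, is nonnegative. Lemma 4, applied to their convex hull, gives $a\in[0,1]$, $(s_0,s)\in\mathcal S$, and $t\in\mathcal T$ such that

$$a(s_0+\lambda\cdot s-\varepsilon^2)+(1-a)(\kappa\cdot t-1)\ge0\quad\text{on }\mathcal C.$$

We may take $(s_0,s)=0$ if $a=0$, and $t=0$ if $a=1$. Letting one weight tend to infinity shows that all $s_i,t_i\ge0$. Put $b=\sum_i\sqrt{s_it_i}$, so that $s_0+b^2\le\tau^2$. Taking the infimum over $\mathcal C$ gives

$$a(\varepsilon^2-s_0)+1-a\le2b\sqrt{a(1-a)}\le ab^2+1-a.$$

Since $\varepsilon>\tau$, this forces $a=0$. The first inequality then reads $1\le0$, a contradiction. ∎

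These weights produce a monotone problem in two copies of the variables. For $z,z'\in E$, write $\mathbf x=(x,x')$ and $\mathbf y=(y,y')$.

**Lemma 8.** *Let $\varepsilon>\tau$. There exist $\beta\ge2$, weights $\mu_i,\nu_i\in[1/\beta,\beta]$, and a $2n\times2n$ matrix $M$ with $\|M\|\le\beta$ that have the following property. Let $\Lambda=\operatorname{diag}(\mu,\nu)$. If $\Lambda\mathbf y=-M\mathbf x$ and $w\in V$, then*

$$\|L(z-w)\|^2+q_\mu(z-w)+q_\nu(z'-w)+\frac{\|z\|^2+\|z'\|^2}{\beta}\le\varepsilon^2\|w\|^2. \tag{11}$$

*For fixed $V$ and $L$, one can bound $\beta$ by a polynomial in $1/(\varepsilon-\tau)$.*

*Proof.* Take $\lambda,\kappa$ from Lemma 7, and put $\mu_i=1/\kappa_i$ and $\nu_i=\lambda_i-\mu_i>0$. Let $\Sigma$ be the matrix of $q_\mu$. The matrix

$$\begin{pmatrix}\Sigma&L^\top\\L&-I\end{pmatrix}$$

is congruent both to $(\Sigma+L^\top L)\oplus(-I)$ and to $\Sigma\oplus(-I-L\Sigma^{-1}L^\top)$. The last block is negative definite by (10). Hence $\Sigma+L^\top L$ has $n$ negative eigenvalues. It follows that the form

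$$\Psi(z,z',w)=\|L(z-w)\|^2+q_\mu(z-w)+q_\nu(z'-w)-\varepsilon^2\|w\|^2$$

on $E\times E\times V$ has $2n+\dim V$ negative eigenvalues.

By (9), $\Psi$ is negative definite on $\{0\}\times\{0\}\times V$. By Lemma 5(i), it is therefore negative definite on a subspace $W\times V$, where $W\subset E\times E$ has dimension $2n$. Taking $w=0$ shows that $q_\mu(z)+q_\nu(z')$ is negative definite on $W$. Lemma 5(ii) gives $W=\{\Lambda\mathbf y=-M\mathbf x\}$, and (11) holds for all large $\beta$.

By the Tarski–Seidenberg theorem, the set of pairs $(\varepsilon,\beta)$ for which such $\mu,\nu,M$ exist is semialgebraic. The infimum of the possible $\beta$ is thus a finite nonincreasing semialgebraic function of $\varepsilon>\tau$. A semialgebraic function of one variable grows at most polynomially at infinity [19, Proposition 2.6.1]. Applying this in the variable $1/(\varepsilon-\tau)$ proves the last assertion. ∎

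For the lower bounds, we plant a solution where an algorithm is unlikely to look. Let $\bar z\in\mathcal P$, regarded as an element of $V(\mathbb R^h)$, and put $s_i=q_i(\bar z)$. For Hilbert spaces $H_0$ and $G$, let

$$H=H_0\oplus(\mathbb R^h\otimes G),$$

and write $x=(x^0,x^1)$ accordingly. For a unit vector $\theta\in G$, let $\Pi_\theta$ be the projection onto $\mathbb R^h\otimes\theta$. Fix $\rho\ge0$, and call a tuple $x$ *blind* to $\theta$ if $\|\Pi_\theta x\|\le\rho\|x^1\|$.

**Lemma 9.** *Let $\mathcal I\subset\{1,\dots,m\}$, and let $g_i\in\Gamma_0(H_0^{n_i})$ be nonnegative, with $g_i(0)=0$ for $i\notin\mathcal I$. Assume one of the following:*

*(a) $\langle x,y\rangle\ge\rho^2-s_i$ on $\operatorname{gra}\partial g_i$ for every $i\in\mathcal I$;*

*(b) $g_i(0)\le s_i-\rho^2$ for every $i\in\mathcal I$.*

*Then there are functions $f_i(x)=g_i(x^0)+\varphi_i(x^1)$ in $\Gamma_0(H^{n_i})$, with $0\in\partial\varphi_i(0)$, that have the following property. For each unit vector $\theta$, there are maximal monotone operators $A_i^\theta$ such that*

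*(i) $z^*=\bar z\otimes\theta$ solves (3) for the operators $A_i^\theta$;*

*(ii) $\operatorname{gra}A_i^\theta$ contains every $(x,y)\in\operatorname{gra}\partial f_i$ with $x$ blind to $\theta$.*

*In case (b), one can take $A_i^\theta=\partial f_i^\theta$, with $f_i^\theta(x)=f_i(x)$ at the points in (ii).*

*Proof.* Let $i\notin\mathcal I$. Define a bounded linear map $Y_i$ by $Y_i(x\otimes\theta)=\langle\bar y_i,x\rangle\theta$. Put $\varphi_i=\|Y_i\cdot\|^2/(2s_i)$ if $s_i>0$, and let $\varphi_i$ be the indicator of $\ker Y_i$ if $s_i=0$. In both cases $\bar y_i\otimes\theta\in\partial\varphi_i(\bar x_i\otimes\theta)$. Since $0\in\partial g_i(0)$, we may take $A_i^\theta=\partial f_i$.

Let $i\in\mathcal I$, and put $\varphi_i=\frac12\|\cdot\|^2$. Write $(x^*,y^*)=\bar z_i\otimes\theta$, and let $\mathcal B$ be the set of points in (ii). For $(x,y)\in\mathcal B$ we have $y^1=x^1$, and both $\langle x^1,x^*\rangle$ and $\langle x^1,y^*\rangle$ are at most $\rho\|x^1\|$.

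In case (a), it follows that

$$\langle x-x^*,y-y^*\rangle\ge\langle x^0,y^0\rangle+\|x^1\|^2-2\rho\|x^1\|+s_i\ge0.$$

Let $A_i^\theta$ be a maximal monotone extension of $\mathcal B\cup\{(x^*,y^*)\}$.

In case (b), let $f_i^\theta$ be the supremum of the affine functions

$$a_*(\cdot)=\langle y^*,\cdot\rangle-\rho^2/2,\qquad a_{x,y}(\cdot)=f_i(x)+\langle y,\cdot-x\rangle\quad((x,y)\in\mathcal B).$$

For $(x,y)\in\mathcal B$, we have

$$a_*(x)\le\rho\|x^1\|-\rho^2/2\le\tfrac12\|x^1\|^2\le f_i(x),$$

$$a_{x,y}(x^*)\le g_i(0)-\tfrac12\|x^1\|^2+\rho\|x^1\|\le s_i-\rho^2/2=a_*(x^*).$$

Also, every $a_{x,y}$ lies below $f_i$. Thus the supremum is attained by $a_{x,y}$ at $x$ and by $a_*$ at $x^*$. This gives the required values and subgradients. ∎

We can now prove the first main result.

**Theorem 10.** *Fix $V$ and $L$, and let $\tau=\tau(V,L)$.*

*(i) There are constants $c_0,c_1$, depending only on $V$ and $L$, with the following property. For each $\delta\in(0,1]$, a linear splitting method with at most $c_0\delta^{-c_1}$ queries returns $z$ satisfying*

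$$\|L(z-z^*)\|\le(\tau+\delta)\|z^*\|$$

*for every $H$, all maximal monotone $A_i$, and every solution $z^*$ of (3).*

*(ii) Let $0\le\varepsilon<\tau$. There is $c>0$ such that the following holds for all large $d$. For every randomized algorithm making at most $e^{cd}$ queries with $H=\mathbb R^d$, some instance has a solution $z^*$ with $\|z^*\|\le1$ and*

$$\Pr\{\|L(z-z^*)\|\le\varepsilon\}\le e^{-cd}.$$

*(iii) If $0\le\varepsilon<\tau/\sqrt2$, then (ii) holds with all operators subdifferentials, even if each answer includes the function value.*

*Proof.* (i) Apply Lemma 8 with $\varepsilon=\tau+\delta/2$. Taking $w=0$ in (11) shows that $S=\beta M-I$ is monotone. Put

$$T=\beta\Lambda(A_1\times\dots\times A_m\times A_1\times\dots\times A_m),$$

$$\mathbf x=J_{S+T}(0),\qquad\mathbf y=-\Lambda^{-1}M\mathbf x. \tag{12}$$

The corresponding tuples $z,z'$ lie on the graphs of the $A_i$. Take $w=z^*$ in (11). The terms $q_\mu$ and $q_\nu$ are nonnegative by monotonicity, so

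$$\|L(z-z^*)\|\le\varepsilon\|z^*\|,\qquad\|\mathbf y\|^2\le\beta\varepsilon^2\|z^*\|^2.$$

Compute (12) by (7), at a cost of $2m$ queries per step. Here $v=\beta\Lambda\mathbf y$, $\|I+S\|\le\beta^2$, and $\|(\beta\Lambda)^{-1}\|\le1$. By (8), the answers $z^{(j)}$ from the first copies at step $j$ satisfy

$$\|z^{(j)}-z\|^2\le(1-\beta^{-4})^{j+1}\beta^5\varepsilon^2\|z^*\|^2.$$

After $O(\beta^4\log(\beta/\delta))$ steps, $\|L(z^{(j)}-z)\|\le\delta\|z^*\|/2$. The polynomial bound on $\beta$ proves (i).

(ii) Let $\bar z$ and $\zeta=L^\top\eta$ attain (5). Write $\zeta_i=(\xi_i,\omega_i)$, and put

$$s_i=q_i(\bar z),\qquad t_i=-\langle\xi_i,\omega_i\rangle,\qquad\mathcal I=\{i:s_it_i>0\}.$$

Write $\mathbb R^d=H_0\oplus(\mathbb R^h\otimes\mathbb R^D)$, where $H_0$ contains the coordinates of $\eta$ and $D=d/h-O(1)$. Fix a small $\rho>0$. Put $b_i=2\sqrt{(s_i-\rho^2)t_i}$ for $i\in\mathcal I$, and $b_i=0$ otherwise. Define

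$$g_i=\begin{cases}(\langle\xi_i,\cdot\rangle-b_i)^2/(2t_i),&t_i>0,\\ \text{the indicator of }\xi_i^\perp,&t_i=0.\end{cases} \tag{13}$$

Direct calculation gives

$$\langle\xi_i,x\rangle+\langle\omega_i,y\rangle=b_i\quad\text{on }\operatorname{gra}\partial g_i. \tag{14}$$

For $i\in\mathcal I$, we also have $\langle x,\nabla g_i(x)\rangle\ge-b_i^2/(4t_i)=\rho^2-s_i$. Thus Lemma 9(a) applies.

Run the algorithm, with $N\le e^{cd}$ queries, on the operators $\partial f_i$, and let $z$ be its output. Independently choose $\theta$ uniformly from $\{\pm D^{-1/2}\}^D$. For fixed $v\in\mathbb R^D$, Hoeffding's inequality gives

$$\Pr\{|\langle v,\theta\rangle|>\rho\|v\|\}\le2e^{-\rho^2D/2}.$$

Apply this to each component in $\mathbb R^D$. Outside an event of probability at most $2h(nN+r)e^{-\rho^2D/2}$, the tuple $Lz$ and the $x$-parts of all answers are blind to $\theta$.

When this happens, Lemma 9(ii) and the uniqueness of answers show that the run on $A^\theta$ is identical. By (14), $\|Lz^0\|\ge\langle\zeta,z^0\rangle=\sum_ib_i$. By blindness,

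$$\|Lz^1-Lz^*\|^2\ge\|Lz^1\|^2-2\rho\|Lz^1\|\|L\bar z\|+\|L\bar z\|^2\ge(1-\rho^2)\|L\bar z\|^2.$$

Consequently,

$$\|L(z-z^*)\|^2\ge\Big(\sum_ib_i\Big)^2+(1-\rho^2)\|L\bar z\|^2. \tag{15}$$

The right side tends to $\tau^2$ as $\rho\to0$, so we may fix $\rho$ to make it exceed $\varepsilon^2$. With $c=\rho^2/(6h)$, the exceptional probability is at most $e^{-cd}$ for large $d$. Averaging over $\theta$ yields one instance as required.

(iii) Use $b_i=\sqrt{2(s_i-\rho^2)t_i}$ for $i\in\mathcal I$ instead. Then $g_i(0)=s_i-\rho^2$, so Lemma 9(b) applies. The right side of (15) tends to a number at least $\tau^2/2$. ∎

**Remark 11.** For general maximal monotone operators, every accuracy that a subexponential algorithm can guarantee is matched, up to an arbitrarily small loss, by the single resolvent (12). In this sense the iteration of [1] is universal for (3). It does not require a bound on $\|z^*\|$.

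## 4. Convergent Methods and the Trichotomy

Small residuals do not imply convergence, because the outputs may be unbounded. The next two lemmas identify the additional condition.

**Lemma 12.** *If $V$ has type I, then there is a linear splitting method whose outputs converge strongly to a solution of (3) whenever one exists.*

*Proof.* Let $I_0$ be the complement of $I_+$, and let $z^*$ be a solution.

*Step 1: weights on $I_0$.* We claim that, for $z\in V(H)$,

$$q_i(z)\ge0\ \ \forall i\in I_0\quad\Longrightarrow\quad q_i(z)=0\ \ \forall i\in I_0. \tag{16}$$

By convexity of the joint range, some $\bar z\in\mathcal P$ has $q_i(\bar z)>0$ for all $i\in I_+$. For large $t$, a positive multiple of the orthogonal sum $z\oplus t\bar z$ has an isometric copy in $\mathcal P$. This proves (16).

By (16) and Lemma 4, for each integer $k\ge1$ there are weights $\lambda^k$, supported on $I_0$, such that

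$$\lambda_i^k\ge k\quad(i\in I_0),\qquad q_{\lambda^k}\le\tfrac12\|\cdot\|^2\quad\text{on }V.$$

Indeed, (16) says that the infimum of $q_\lambda(z)$ over $\lambda_i\ge k$ is $0$ or $-\infty$ for each $z$.

*Step 2: the relations indexed by $I_0$.* For $w=(x_i,y_i)_i$, put $r_i(w)=x_i-J_{A_i}(x_i+y_i)$. Then

$$(x_i-r_i(w),\ y_i+r_i(w))\in\operatorname{gra}A_i. \tag{17}$$

Define $R_k$ on $V(H)$ by $R_kw=P_V\big(\lambda_i^k(r_i(w),-r_i(w))\big)_i$. Expanding the monotonicity inequalities for (17) and summing gives

$$\langle R_kw-R_kw',w-w'\rangle\ge k\sum_{i\in I_0}\|r_i(w)-r_i(w')\|^2-\tfrac12\|w-w'\|^2. \tag{18}$$

Thus $I+R_k$ is Lipschitz and $\frac12$-strongly monotone. Let $w_k$ be its zero.

The closed set $Z=\{w\in V(H):r_i(w)=0\ \forall i\in I_0\}$ contains $z^*$. It is also convex. To see this, let $w,w'\in Z$ and $i\in I_0$, so that $q_i(w-w')=0$ by (16). For any $g$ with $g_i\in\operatorname{gra}A_i$,

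$$q_i\big(g-\tfrac12(w+w')\big)=\tfrac12q_i(g-w)+\tfrac12q_i(g-w')\ge0.$$

Maximality therefore puts the midpoint in $Z$.

Let $\bar w$ be the point of least norm in $Z$. Applying (18) to $w_k$ and $\bar w$ gives

$$\|w_k\|^2+2k\sum_{i\in I_0}\|r_i(w_k)\|^2\le\|\bar w\|^2. \tag{19}$$

Let $w$ be a weak cluster point of $(w_k)$. For fixed $l$, (19) shows that $R_lw_k\to0$. Apply (18), with index $l$, to $w_k$ and $w$, and pass to the limit along the subsequence. This gives $l\sum_{i\in I_0}\|r_i(w)\|^2\le2\|\bar w\|^2$. Since $l$ is arbitrary, $w\in Z$. By (19), $w=\bar w$, and $w_k\to\bar w$ strongly.

*Step 3: the remaining relations.* Let $F\supset I_+$ be free, with weights $\kappa$, and let $E_F$ be the subspace of tuples supported on $F$. The form $q_\kappa$ is positive definite on $P_{E_F}V^\perp$. By Lemma 5(i), this subspace extends to a positive definite subspace $U\subset E_F$ of half the dimension of $E_F$.

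Put $W=E_F\cap U^\perp$, so that $W\subset V$. If $\Sigma$ is the matrix of $q_\kappa$ on $E_F$, then $\Sigma^{-1}W$ is the $q_\kappa$-orthogonal complement of $U$. Hence $q_{1/\kappa}$ is negative definite on $W$. By Lemma 5(ii), $W=\{\Lambda y_F=-Mx_F\}$. After multiplying $\Lambda$ and $M$ by a constant, we may assume that $M-I$ is monotone.

For $w=(x,y)\in V(H)$, exactly one point $\Phi(w)\in w+W(H)$ has its components in $F$ on the graphs. Its $x_F$-part is

$$J_{(M-I)+\Lambda A_F}(Mx_F+\Lambda y_F),\qquad A_F=\prod_{i\in F}A_i.$$

The map $\Phi$ is Lipschitz, with a constant independent of the instance, and $\Phi(z^*)=z^*$. It leaves the components outside $F$ unchanged, and their indices lie in $I_0$. Therefore $\Phi(\bar w)$ solves (3), and $\Phi(w_k)\to\Phi(\bar w)$.

*Step 4: implementation.* Compute $w_k$ by the iteration $w\leftarrow w-\sigma_k(w+R_kw)$, started at zero, with $\sigma_k>0$ small. Then compute $\Phi$ by (7). Both iterations contract at rates independent of the instance. By (19) and $\Phi(z^*)=z^*$, their initial errors are at most a fixed multiple of $\|z^*\|$.

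A predetermined number of steps therefore approximates $\Phi(w_k)$ within $\|z^*\|/k$. Apply (17) for all $i$ to this approximation to obtain the $k$th output. The map in (17) is continuous and fixes solutions, so the outputs converge to $\Phi(\bar w)$. ∎

**Lemma 13.** *If $V$ does not have type I, then there are $i\in I_+$ and $\zeta^k\in E(\ell^2)$, $k\ge1$, such that*

$$q_j(\zeta^k)\le0\ \ \forall j,\qquad q_i(\zeta^k)=-1,\qquad\|P_V\zeta^k\|\le4^{-k}.$$

*Proof.* Otherwise, by homogeneity, there is $c>0$ such that $c\|P_V\zeta\|^2+\sum_{i\in I_+}q_i(\zeta)\ge0$ whenever all $q_j(\zeta)\le0$. These expressions are linear in the Gram matrix of $\zeta$, and the constraints can hold strictly. Lagrange duality gives weights $\kappa_j\ge0$, with $\kappa_j\ge1$ on $I_+$, such that

$$c\|P_V\zeta\|^2+q_\kappa(\zeta)\ge0\quad\text{on }E.$$

Thus $q_\kappa\ge0$ on $V^\perp$. If $q_\kappa(\zeta)=0$ for some $\zeta\in V^\perp$, then the gradient of this nonnegative form vanishes at $\zeta$, so $\kappa_j\zeta_j=0$ for all $j$. The support of $\kappa$ is therefore a free set containing $I_+$, a contradiction. ∎

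**Theorem 14.** *Let $V$ be any coupling.*

*(i) If $V$ has type I, a linear splitting method converges strongly to a solution on every solvable instance, in every Hilbert space.*

*(ii) If $V$ has type I or II, linear splitting methods reach residual $\delta\|z^*\|$ on every instance with a solution $z^*$, using a number of queries that is polynomial in $1/\delta$ and independent of $H$ and the operators.*

*(iii) Let $V$ have type II or III. For every deterministic algorithm in a nonseparable Hilbert space, there is a solvable instance on which its outputs have no weak cluster point in $V(H)$. One solvable instance in $\ell^2$ has this property for all linear splitting methods.*

*(iv) If $V$ has type III, there is $\varepsilon>0$ such that any randomized algorithm needs $e^{\Omega(d)}$ queries to reach residual $\varepsilon$ with probability $1/2$ on all instances with $H=\mathbb R^d$ that have a solution of norm at most one.*

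*The operators in (iii) and (iv) can be chosen to be subdifferentials.*

*Proof.* Part (i) is Lemma 12. The number (4) is positive exactly when $I_+\cap I_-\ne\emptyset$, so (ii) and (iv) follow from Theorem 10.

For (iii), take $i$ and $\zeta^k$ from Lemma 13, and choose $\bar z\in\mathcal P$ with $s_i=q_i(\bar z)>0$. Place the $\zeta^k$ in the successive summands of $H_0=\bigoplus_{k\ge1}\ell^2$. On the $k$th summand, define functions by (13) using $\zeta^k$, with $b_i=2^{-k}\sqrt{s_i}$ and $b_j=0$ for $j\ne i$. Let $g_j$ be their sum over $k$. Then $g_i(0)=s_i/6$, and $g_j(0)=0$ for $j\ne i$. Lemma 9(b) applies with $\mathcal I=\{i\}$ and $\rho=0$.

In the nonseparable case, take $G$ nonseparable and run the algorithm on the operators $\partial f_j$. There are only countably many answers, so some $\Pi_\theta$ annihilates all of them. For linear splitting methods, take $G=\mathbb R$ and $\theta=1$; all answers then have coordinates in $H_0$, because $0\in\partial\varphi_j(0)$. In either case the run on the solvable instance $A^\theta$ is the same.

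By (14), every output satisfies $\langle\zeta^k,z\rangle=2^{-k}\sqrt{s_i}$ for all $k$, and so does every weak cluster point. For a cluster point $z\in V(H)$, this would give $2^{-k}\sqrt{s_i}\le4^{-k}\|z\|$ for all $k$, which is impossible. ∎

## 5. Applications

We first consider the system

$$0\in A_ix_i+\sum_{j=1}^mM_{ij}x_j\qquad(1\le i\le m), \tag{20}$$

where $M$ is a real block matrix. Call $M$ *irreducible* if there is no nonempty proper index set $\mathcal I$ with $M_{ij}=0$ for all $i\in\mathcal I$ and $j\notin\mathcal I$. Restoring monotonicity by positive weights is a device familiar from Rosen's work on games [20]. For irreducible systems it is also necessary.

**Corollary 15.** *Let $M$ be irreducible. If $\Lambda M$ is monotone for some $\Lambda=\operatorname{diag}(\lambda_iI)$ with all $\lambda_i>0$, then (20) has type I. Otherwise it has type III.*

*Proof.* Here $V=\{(x,-Mx)\}$ and $V^\perp=\{(M^\top x,x)\}$. If the weights exist, then $q_\lambda\le0$ on $V$, so the type is I.

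Conversely, assume that $I_+\cap I_-=\emptyset$, and fix $\sigma>0$. Call a nonempty index set $\mathcal I$ *unstable* if no positive weights make $\Lambda(M_{\mathcal I\mathcal I}+\sigma I)$ strictly monotone. Replacing $\Lambda$ by $\Lambda^{-1}$ shows that $M$ and $M^\top$ have the same unstable sets. By Lemma 4, as in [21], $\mathcal I$ is unstable exactly when some nonzero $\ell^2$-valued $x$ supported on $\mathcal I$ satisfies

$$\langle x_i,(Mx)_i\rangle\le-\sigma\|x_i\|^2\quad\text{for all }i.$$

For a minimal unstable set, such an $x$ has support $\mathcal I$, so $\mathcal I\subset I_+$. The same argument for $M^\top$ gives $\mathcal I\subset I_-$. Hence there are no unstable sets.

Normalize the weights to have sum one and let $\sigma\to0$ along a subsequence. We obtain nonzero weights $\lambda\ge0$ with $\Lambda M+M^\top\Lambda\succeq0$. If $\lambda_j=0<\lambda_i$, then the $(j,j)$ block of this matrix vanishes. Its $(i,j)$ block $\lambda_iM_{ij}$ must then vanish too. Irreducibility forces all weights to be positive. ∎

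Next we return to (1) and replace the adjoint by another matrix.

**Corollary 16.** *Let $B$ and $C$ be nonzero real matrices of the same size, acting on $H$-valued tuples. The problem*

$$u\in x+Sx+C^\top TBx,$$

*with $S$ and $T$ arbitrary maximal monotone operators, has type I if $C$ is a positive multiple of $B$. Otherwise it has type III.*

*Proof.* The coupling consists of the tuples $(x,-x-C^\top y;\,Bx,y)$. If $C=cB$ with $c>0$, then $q_1+cq_2=-\|x\|^2$, so the type is I.

Otherwise, the matrix $X=B/\|B\|_F-C/\|C\|_F$ has positive Frobenius product with $B$ and negative Frobenius product with $C$. Choose $\ell^2$-valued tuples $x,y$ whose matrix of mutual inner products is $X$. Then $\langle Bx,y\rangle>0>\langle Cx,y\rangle$. Put

$$z=(x,-x-tC^\top y;\,Bx,ty),\qquad\zeta=(x-tB^\top y,x;\,ty,Cx).$$

Then $z\in V(\ell^2)$ and $\zeta\in V^\perp(\ell^2)$. For large $t$, we have $q_i(z)>0>q_i(\zeta)$ for $i=1,2$. ∎

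The resolvent in (1) is uniquely determined. This property alone allows strong approximation, whatever the type.

**Corollary 17.** *Suppose that, in every instance of (3) with coupling $V$, all solutions have the same component $x_1$. Then, on instances with a solution $z^*$, linear splitting methods compute this component within $\delta\|z^*\|$. The number of queries is polynomial in $1/\delta$ and independent of $H$ and the operators.*

*Proof.* Take $Lz=x_1$, so that all $q_i(L^\top\eta)=0$. If $z\in\mathcal P$, extend each set $\{0,z_i\}$ to a maximal monotone graph. Both $0$ and $z$ solve this instance, so $Lz=0$. Thus $\tau=0$, and Theorem 10(i) applies. ∎

**Example 18 (compositions).** For $0\in A_2A_1x$, the coupling is $x_2=y_1$, $y_2=0$. Writing $\zeta_i=(\xi_i,\omega_i)$, its orthogonal complement is given by $\xi_1=0$ and $\omega_1=-\xi_2$. Hence $I_+=\{1\}$ and $I_-=\{2\}$. Taking $\omega_2=0\ne\xi_2$ shows that no free set contains $1$. The problem therefore has type II.

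For $0\in A_3A_2A_1x$, only $i=2$ contributes to (4). Both $q_2(z)$ and $-q_2(\zeta)$ have maximum $1/4$. This problem has type III, with threshold $1/2$.

**Example 19 (expansive maps).** Let $\ell>1$. A map $N:H\to H$ is $\ell$-Lipschitz exactly when $\{(\ell a+Na,\ell a-Na):a\in H\}$ is a maximal monotone graph. Its fixed points correspond to the coupling spanned by $(\ell+1,\ell-1)$, and

$$a-Na=L(x,y)=\frac{(1-\ell)x+(1+\ell)y}{2\ell}.$$

Suppose that $N$ has a fixed point of norm at most one. After rescaling, (5) gives the threshold

$$2\sqrt{(\ell^2-1)\cdot\frac{\ell^2-1}{4\ell^2}}=\ell-\frac1\ell$$

for $\|a-Na\|$. The fixed point of the contraction $\ell^{-2}N$ meets this bound. Guaranteeing any smaller constant takes exponentially many evaluations of $N$ in the dimension.

## 6. Conclusions

We classified all fixed matrix couplings of arbitrary maximal monotone operators according to whether they admit a convergent splitting method, only a method with vanishing residuals, or neither at subexponential cost. We also found the exact accuracy threshold and showed that one resolvent of a sum approaches it.

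The lower bounds concern operators accessed through queries as the dimension of $H$ grows. They do not restrict algorithms that exploit explicit formulas or further structure. Two questions remain open. The exponent in Theorem 10(i) depends on the coupling, and we have not determined its optimal value. For subdifferentials, we have located the threshold only between $\tau/\sqrt2$ and $\tau$.
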